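\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\veps}{\bm{\varepsilon}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\vD}{\bm{\Delta}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{P}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Tr}{Tr}
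\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Sample Size Bound for Learning\\
Conditional Independence Graphs of Uncorrelated Vector Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tran Quang and Jung announced a sample size at which conditional variance
tests recover the conditional independence graph of an uncorrelated Gaussian
process with slowly varying covariance. We give a short, self-contained proof
for their method, with its original penalty and with explicit constants.
The proof combines a one-line variance inequality with the concentration of
the length of a Gaussian vector. It needs no error bound for sample covariance
matrices or their inverses. Two examples show that the announced formula
must be adjusted for extreme values of the smoothness constant, and our
theorem includes the adjustment.
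\end{abstract}

\section{Introduction}

Suppose we observe independent zero-mean Gaussian vectors
\[
\vx[n]=(x_1[n],\ldots,x_d[n])^\top,\qquad n=1,\ldots,N,
\]
whose covariance drifts slowly with $n$. Graphical model selection (GMS) asks
for the conditional independence graph (CIG) of the $d$ components, where $d$
may far exceed $N$. For i.i.d.\ samples, a sparse CIG can be found by
regressing each component on a few others \cite{MB,MVL}.

Tran Quang and Jung \cite{TJ} treat drifting covariances by minimizing a
penalized, blockwise estimate of a conditional variance. Their main result
\cite[Thm.~3.3]{TJ} states that this succeeds with probability at least
$1-\delta$ for sample size and blocklength
\begin{equation}\label{eq:announced}
N\ge c_1\frac{s^{5/2}}{\rho^3}\Lambda_0,\qquad
L=c_2\frac{s^2}{\rho^2}\Lambda_0,\qquad\text{where }
\Lambda_0:=\log\frac{\kappa s^{7/2}}{\delta\rho^3}+s\log d .
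\end{equation}
Here $s=s_{\max}$ bounds the degrees, $\rho=\rho_{\min}$ bounds the partial
correlations from below, $\kappa$ is a small smoothness constant, and
$c_1,c_2$ depend only on eigenvalue bounds.

The argument is only outlined in \cite{TJ}. The plan there is to estimate all
conditional variances to accuracy $\rho/2$, using a deviation bound for
Gaussian quadratic forms from \cite{Jung}. For the stated penalty this
accuracy is not enough (see Section~\ref{sec:cvt}). The later paper
\cite{TAJ} gives a detailed analysis for a different model, in which the
samples of each block are exactly i.i.d. We know of no earlier complete proof
of \eqref{eq:announced} with drift inside the blocks.

\paragraph*{Contributions:}
We prove \eqref{eq:announced} by means of three simplifications.
First, the variance of a single linear form gives the separation of
conditional variances in \cite[Thm.~3.2]{TJ}. This replaces the appendix of
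that paper, and also supplies a second-order term which makes the original
penalty work. Second, each test statistic is a squared distance to a subspace.
Once a term common to all statistics is cancelled, only lengths of
conditionally Gaussian vectors remain. We need no general quadratic forms and
no union bound over blocks. Third, the drift has to be controlled for the true
neighborhood only. For the other sets it adds a mean to a Gaussian vector, and
the lower bound we use holds for every mean.

Several ingredients are known. The blockwise projections, the decomposition
\eqref{eq:decomp} and the first-order term in \eqref{eq:gap} appear in
\cite{TAJ}, and \eqref{eq:decomp} already in \cite{TJ}. Expanding residual
sums of squares around the noise is standard in best subset selection
\cite{Wainwright,GZF}. Lemma~\ref{lem:norm} is a form of the classical
chi-square Chernoff bound \cite{LM,Birge}. Everything we use is proved below.

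\paragraph*{Outline:}
Section~\ref{sec:problem} recalls the setting of \cite{TJ}.
Section~\ref{sec:gms} contains two lemmas, the method and the main theorem.
It also shows that \eqref{eq:announced} is false if $\kappa$ is left entirely
unrestricted. The theorem is proved in the Appendix.

\paragraph*{Notation:}
The $j$th component process is $\vx_j:=(x_j[1],\ldots,x_j[N])^\top$, and other
scalar sequences are stacked in the same way. We write $\ve_r$ for the $r$th
unit vector, $\|\cdot\|$ for the Euclidean norm, and
$\|\vz\|_N:=\|\vz\|/\sqrt N$. The largest absolute row sum of a matrix is
$\|\cdot\|_\infty$. For symmetric matrices it dominates the spectral norm.
The family $\mathfrak S^r$ consists of the subsets of
$\{1,\ldots,d\}\setminus\{r\}$ with at most $s$ elements. Padding such a
subset with copies of $r$ to a list of length $s$ shows that
$|\mathfrak S^r|\le d^s$.

\section{Problem Formulation}\label{sec:problem}

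Let $d\ge2$. The samples $\vx[n]$ are independent zero-mean Gaussian vectors
with covariance matrices $\mC[n]$ and precision matrices
$\mK[n]:=\mC[n]^{-1}$. The four assumptions below are those of \cite{TJ}.

\begin{assumption}\label{as:eig}
For every $n$, we have $\alpha[n]\mI\preceq\mC[n]\preceq\beta[n]\mI$ with
$\alpha[n]>0$.
\end{assumption}

We put $\alpha:=\min_n\alpha[n]$ and $\beta:=\max_n\beta[n]$.

\subsection{Conditional Independence Graph}

The CIG $\cG$ has nodes $1,\ldots,d$. Distinct nodes $r$ and $j$ are adjacent
unless $\vx_r$ and $\vx_j$ are independent given all other components.
Equivalently, they are adjacent if $K_{rj}[n]\ne0$ for some $n$. The set of
neighbors of $r$ is $\cN(r)$.

\begin{assumption}\label{as:rho}
There is $\rho>0$ such that, for all $r$ and all $j\in\cN(r)$,
\[
\frac1N\sum_{n=1}^N\alpha[n]\Big(\frac{K_{rj}[n]}{K_{rr}[n]}\Big)^2\ge\rho .
\]
\end{assumption}

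If $\cG$ has an edge, this forces $\rho\le\beta$ (see Lemma~\ref{lem:gap}).
For the empty graph the assumption is vacuous, and we take $\rho\le\beta$ by
convention.

\begin{assumption}\label{as:sparse}
There is an integer $s\ge1$ with $|\cN(r)|\le s$ for all $r$.
\end{assumption}

\subsection{Slowly Varying Covariance}

\begin{assumption}\label{as:slow}
There is $\kappa>0$ with
$\|\mC[n]-\mC[n']\|_\infty\le\kappa|n-n'|/N$ for all $n,n'$.
\end{assumption}

As in \cite{TJ}, we take $N=BL$ and cut the time axis into $B$ consecutive
blocks of length $L$. The average of $\vx[n]\vx[n]^\top$ over block $b$ is
denoted $\widehat\mC[b]$.

\section{GMS via Conditional Variance Testing}\label{sec:gms}

We fix a node $r$, write $\cS:=\cN(r)$, and mostly omit $r$ from the notation.

\subsection{Separation of Conditional Variances}\label{sec:cvt}

The vector $\vw[n]:=\mK[n]\ve_r/K_{rr}[n]$ vanishes outside $\cS\cup\{r\}$
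and satisfies
\begin{equation}\label{eq:normal}
w_r[n]=1,\qquad \mC[n]\vw[n]=\ve_r/K_{rr}[n].
\end{equation}
Therefore
\begin{equation}\label{eq:decomp}
\vx_r=\vmu+\veps,\qquad\text{with }
\mu[n]:=-\sum_{j\in\cS}w_j[n]x_j[n],\quad
\varepsilon[n]:=\vw[n]^\top\vx[n].
\end{equation}
By \eqref{eq:normal}, the noise $\veps$ is uncorrelated with, hence independent
of, the family $\{\vx_j\}_{j\ne r}$, and $\var\varepsilon[n]=1/K_{rr}[n]$. The
variances of $\mu[n]$ and $\varepsilon[n]$ add up to $C_{rr}[n]$, so both are
at most $\beta$.

For $\cT\in\mathfrak S^r$, let
$g_\cT[n]:=\var\{\mu[n]\mid x_j[n],\,j\in\cT\}\le\beta$ and
$G(\cT):=\frac1N\sum_n g_\cT[n]$. By \eqref{eq:decomp} and independence over
time, the conditional variance tested in \cite{TJ} is
\[
V(\cT):=\frac1N\Tr\cov\{\vx_r\mid\vx_j,\,j\in\cT\}
=\frac1N\sum_{n=1}^N\frac1{K_{rr}[n]}+G(\cT).
\]
The next lemma thus contains \cite[Thm.~3.2]{TJ}.

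\begin{lemma}\label{lem:gap}
Let $\cT\in\mathfrak S^r$ and $m:=|\cS\setminus\cT|$. If $m=0$, then
$G(\cT)=0$. In general,
\begin{equation}\label{eq:gap}
\beta\ge G(\cT)\ge m\rho+(m\rho)^2/\beta .
\end{equation}
\end{lemma}

\begin{proof}
The first claim and the upper bound follow from the definitions. The residual
$u:=\mu[n]-\E\{\mu[n]\mid x_j[n],\,j\in\cT\}$ has variance $g_\cT[n]$ and is
independent of $\varepsilon[n]$. For $h\ge0$, the variable $u-h\varepsilon[n]$
is a linear form in $\vx[n]$ with coefficient $-(1+h)w_j[n]$ at each
$j\in\cS\setminus\cT$. Assumption~\ref{as:eig} gives
\[
g_\cT[n]+h^2\beta\ \ge\ \var(u-h\varepsilon[n])\ \ge\
(1+h)^2\alpha[n]\sum_{j\in\cS\setminus\cT}w_j[n]^2 .
\]
Averaging over $n$ and using Assumption~\ref{as:rho}, we get
$G(\cT)\ge(1+2h)m\rho-h^2\beta$. Take $h=m\rho/\beta$.
\end{proof}

The second-order term in \eqref{eq:gap} matters. In the penalized score
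$V(\cT)+\rho|\cT|$, dropping $m$ neighbors saves $m\rho$, which cancels the
first-order term. For example, let $d=2$, with unit variances and a small
constant correlation $a>0$. We may take $\alpha[n]=1-a$ and $\rho=(1-a)a^2$.
The scores of $\emptyset$ and $\cS$ are then $1$ and $1-a^3$, so errors much
smaller than $\rho/2$ can reverse their order.

\subsection{The GMS Method and its Sample Size}

With $\cT':=\cT\cup\{r\}$, the estimate of $V(\cT)$ in \cite{TJ} is
\begin{equation}\label{eq:Vhat}
\widehat V(\cT):=\frac1B\sum_{b=1}^B
\frac{1}{\big((\widehat\mC[b]_{\cT',\cT'})^{-1}\big)_{rr}} .
\end{equation}
For $L>s$ the inverses exist almost surely, because the data have a density.

\begin{algo}[from \cite{TJ}]\label{alg}
For each node $r$, let $\widehat\cN(r)$ minimize
$\widehat V(\cT)+\rho|\cT|$ over $\cT\in\mathfrak S^r$. Join $i$ and $j$ in
$\widehat\cG$ if at least one (OR rule), or each (AND rule), of the relations
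$j\in\widehat\cN(i)$ and $i\in\widehat\cN(j)$ holds.
\end{algo}

By the Schur complement formula, the $b$th term of \eqref{eq:Vhat} is the mean
squared residual of the least squares fit of $x_r$ by $\{x_j\}_{j\in\cT}$ on
block $b$. Let $\mP_\cT$ be the orthogonal projection of $\mathbb R^N$ onto the
sequences $\sum_{j\in\cT}a_j[n]x_j[n]$ whose coefficients $a_j[n]$ are constant
on each block. With $\mP_\cT^\perp:=\mI-\mP_\cT$, we have
\begin{equation}\label{eq:proj}
\widehat V(\cT)=\|\mP_\cT^\perp\vx_r\|_N^2,\qquad
\frac1N\Tr\mP_\cT\le\frac{Bs}N=\frac sL .
\end{equation}
The following lemma controls lengths of this kind.

\begin{lemma}\label{lem:norm}
Let $\vz$ be a Gaussian vector with arbitrary mean and with covariance
$\preceq\mI$. Put $M:=(\E\|\vz\|^2)^{1/2}$. Then
$\prob\{|\,\|\vz\|-M|>t\}\le2e^{-t^2/2}$ for all $t>0$.
\end{lemma}

\begin{proof}
We may assume $M>0$. After a rotation, the coordinates $z_i$ are independent,
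with means $\nu_i$ and variances $\sigma_i^2\le1$. For every $\lambda<1/2$, the
inequality $-\log(1-y)\le y/(1-y)$, valid for $y<1$, gives
\[
\log\E e^{\lambda z_i^2}
=-\tfrac12\log(1-2\lambda\sigma_i^2)+\frac{\lambda\nu_i^2}{1-2\lambda\sigma_i^2}
\le\frac{\lambda\,\E z_i^2}{1-2\lambda\sigma_i^2}
\le\frac{\lambda\,\E z_i^2}{1-2\lambda}.
\]
Given $R>0$, choose $\lambda=(R-M)/(2R)$ and sum over $i$. This yields
$\E e^{\lambda(\|\vz\|^2-R^2)}\le e^{-(R-M)^2/2}$. Apply Markov's inequality
with $R=M+t$ and, if $M>t$, with $R=M-t$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:eig}--\ref{as:slow} hold, put $\gamma:=\rho/\beta\le1$,
and run Algorithm~\ref{alg} with either rule.
\begin{itemize}
\item[(i)] If $L\ge25s/\gamma^2$ and $B\ge5\kappa/(\alpha\gamma)$, then
\[
\prob\{\widehat\cG\ne\cG\}\le6\,d^{s+1}\exp(-N\gamma^3/200).
\]
\item[(ii)] Let $0<\delta<1$ and $\Lambda:=\max\{\Lambda_0,\log(d/\delta)\}$.
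Put $c_1:=1000\beta^3\max\{1,1/\alpha,\kappa/\alpha\}$ and $c_2:=40\beta^2$.
Then $\prob\{\widehat\cG=\cG\}\ge1-\delta$ whenever
\[
N\ge c_1\frac{s^{5/2}}{\rho^3}\Lambda
\qquad\text{and}\qquad
L=\Big\lceil c_2\frac{s^2}{\rho^2}\Lambda\Big\rceil .
\]
\end{itemize}
\end{theorem}

The proof is in the Appendix. Part (ii) is exactly \eqref{eq:announced}, with
$\Lambda=\Lambda_0$ and constants depending only on $\alpha$ and $\beta$,
throughout the range
\begin{equation}\label{eq:range}
\rho^3s^{-7/2}d^{\,1-s}\le\kappa\le1 .
\end{equation}
The upper limit expresses that $\kappa$ is small, as \cite{TJ} assumes, and any
other fixed limit would do.

Part (i) is stronger. For fixed $\alpha,\beta$ and the shortest blocks it
allows, a sample size of order $\rho^{-3}(s\log d+\log(1/\delta)+\kappa s)$
suffices. This has $s\log d$ where \eqref{eq:announced} has $s^{7/2}\log d$.
Moreover, the proof uses Assumption~\ref{as:slow} only within blocks. For
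blockwise i.i.d.\ samples, part (i) therefore holds with no condition on $B$.

\subsection{Extreme Values of the Smoothness Constant}

Outside \eqref{eq:range}, part (ii) departs from \eqref{eq:announced} in two
ways: $\Lambda$ is bounded below, and $c_1$ grows with $\kappa$. Neither change
can simply be dropped. To see this, let $d=2$ and $s=1$, and let $\mC[n]$ have
unit diagonal and off-diagonal entry $a[n]=\pm1/2$. Then $\cG$ is a single
edge, and we may take $\alpha[n]=1/2$, $\beta[n]=3/2$ and $\rho=1/8$. Fix any
$c_1,c_2>0$.

\emph{Vanishing $\kappa$.} If $a[n]\equiv1/2$, every $\kappa>0$ is admissible.
Fix the ratio $\kappa/\delta$ so that \eqref{eq:announced} gives an integer
$L\ge2$, and fix an admissible $N$. Letting $\delta\to0$, the unadjusted claim
would force the error probability to be zero. But the algorithm returns the
empty graph when $\vx_1$ and $\vx_2$ are nearly orthogonal on every block, and
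this has positive probability.

\emph{Unbounded $\kappa$.} If $a[n]=(-1)^n/2$, every $\kappa\ge N$ is
admissible. Take $\delta=1/2$, a large even $L$ and $N=L^2$, and solve
$L=c_2\Lambda_0/\rho^2$ for $\kappa$. The solution is exponential in $L$, so it
is admissible, and \eqref{eq:announced} holds. For $\{r,j\}=\{1,2\}$, the
difference $\widehat V(\emptyset)-\widehat V(\{j\})$ is the average of the
identically distributed terms $\widehat C_{12}[b]^2/\widehat C_{jj}[b]$. As
$L\to\infty$, these tend to zero in probability by the law of large numbers.
They also tend to zero in mean, since they are bounded by
$\widehat C_{rr}[b]$, whose second moment is at most $3$. The algorithm
therefore returns the empty graph with probability tending to one.

\section*{Appendix: Proof of Theorem~\ref{thm:main}}

\paragraph*{Part (i).}
Dividing the samples by $\sqrt\beta$ divides $\alpha,\beta,\kappa,\rho$ and
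$\widehat V$ by $\beta$, and leaves $\widehat\cG$ unchanged. So we may assume
$\beta=1$, and the hypotheses become
\[
\rho\le1,\qquad s/L\le(\rho/5)^2,\qquad \kappa/(\alpha B)\le\rho/5 .
\]
Fix $r$ and $\cT\in\mathfrak S^r$. Let $D_\cT:=\|\mP_\cT^\perp\vmu\|_N$ and
$\xi_\cT:=\mathbf q^\top\veps/\sqrt N$, where $\mathbf q$ is the unit vector
along $\mP_\cT^\perp\vmu$ (or zero, if $D_\cT=0$). Inserting \eqref{eq:decomp}
into \eqref{eq:proj} and completing the square gives
\begin{equation}\label{eq:identity}
\widehat V(\cT)=\|\veps\|_N^2+(D_\cT+\xi_\cT)^2-\xi_\cT^2-\|\mP_\cT\veps\|_N^2 .
\end{equation}
The first term does not depend on $\cT$, so we need not estimate it. Put
\[
\tau:=\rho^{3/2}/10\le\rho/10,\qquad
p:=2e^{-N\tau^2/2}=2e^{-N\rho^3/200}.
\]
We always apply Lemma~\ref{lem:norm} with $t=\sqrt N\tau$. Each of the four
bounds in \eqref{eq:noise}--\eqref{eq:drift} will then fail with probability
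at most $p$.

\medskip\noindent\emph{Noise.}
Condition on $\{\vx_j\}_{j\ne r}$. This fixes $\mathbf q$ and $\mP_\cT$, while
$\veps$ remains zero-mean Gaussian with covariance $\preceq\mI$. In particular,
the conditional mean of $\|\mP_\cT\veps\|_N^2$ is at most $s/L$. The scalar
Gaussian tail bound and Lemma~\ref{lem:norm} give, respectively,
\begin{equation}\label{eq:noise}
|\xi_\cT|\le\tau,\qquad \|\mP_\cT\veps\|_N\le\rho/5+\tau\le0.3\rho .
\end{equation}

\noindent\emph{Missed neighbors.}
Suppose $m:=|\cS\setminus\cT|\ge1$, and now condition only on
$\{\vx_j\}_{j\in\cT}$. This fixes $\mP_\cT$, while $\vmu$ is Gaussian with
covariance $\bm\Sigma:=\diag(g_\cT[n])\preceq\mI$. Whatever the conditional
mean of $\vmu$ is, that of $D_\cT^2$ is at least
\[
\frac1N\Tr(\mP_\cT^\perp\bm\Sigma)\ \ge\ G(\cT)-\frac sL
\ \overset{\eqref{eq:gap}}{\ge}\ m\rho(1+0.96\rho)\ \ge\ m\rho(1+0.4\rho)^2 .
\]
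Lemma~\ref{lem:norm}, applied to $\mP_\cT^\perp\vmu$, gives
\begin{equation}\label{eq:signal}
D_\cT\ge\sqrt{m\rho}\,(1+0.4\rho)-\tau .
\end{equation}

\noindent\emph{Drift.}
Let $n'$ be the first index of the block containing $n$. Put
$\vD:=\vw[n']-\vw[n]$ and $f[n]:=\vD^\top\vx[n]$. The sequence
$\mu[n]-f[n]=-\sum_{j\in\cS}w_j[n']x_j[n]$ lies in the range of $\mP_\cS$, so
$D_\cS\le\|\vf\|_N$. Since $\Delta_r=0$, \eqref{eq:normal} shows that $\vD$ is
orthogonal to both $\mC[n]\vw[n]$ and $\mC[n']\vw[n']$. Hence
$\sigma^2:=\var f[n]$ satisfies
\[
\sigma^2=\vD^\top\mC[n]\vD=\vD^\top(\mC[n]-\mC[n'])\vw[n']
\le\frac{\sigma}{\sqrt\alpha}\cdot\frac\kappa B\cdot\frac1{\sqrt\alpha}.
\]
The three factors come from $\alpha\|\vD\|^2\le\sigma^2$, from
Assumption~\ref{as:slow}, and from
$\alpha\|\vw[n']\|^2\le\var\varepsilon[n']\le1$. Thus $\vf$ has independent
zero-mean Gaussian entries with standard deviations at most $\rho/5$.
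Lemma~\ref{lem:norm} gives
\begin{equation}\label{eq:drift}
D_\cS\le\rho/5+\tau\le0.3\rho .
\end{equation}

\noindent\emph{Comparison.}
At most three of these bounds concern any one pair $(r,\cT)$. They therefore
all hold, for all pairs, outside an event of probability at most $3d^{s+1}p$.
In that case \eqref{eq:identity}, \eqref{eq:noise} and \eqref{eq:drift} give,
for every $\cT\ne\cS$,
\[
\widehat V(\cT)-\widehat V(\cS)
\ge(D_\cT+\xi_\cT)^2-(0.1\rho)^2-(0.3\rho)^2-(0.4\rho)^2
=(D_\cT+\xi_\cT)^2-0.26\rho^2 .
\]
If $\cT\supsetneq\cS$, the right side exceeds $-\rho\ge\rho(|\cS|-|\cT|)$.
Otherwise $m\ge1$. Since $2\tau\le0.2\rho\sqrt{m\rho}$, the bounds
\eqref{eq:noise} and \eqref{eq:signal} then yield
\[
(D_\cT+\xi_\cT)^2\ge m\rho(1+0.2\rho)^2\ge m\rho+0.4\rho^2,
\]
so the right side exceeds $m\rho\ge\rho(|\cS|-|\cT|)$. In both cases
$\widehat V(\cT)+\rho|\cT|>\widehat V(\cS)+\rho|\cS|$. As
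$\cS\in\mathfrak S^r$ by Assumption~\ref{as:sparse}, we get
$\widehat\cN(r)=\cN(r)$ for every $r$, and either rule returns $\cG$.

\paragraph*{Part (ii).}
Since $\Lambda\ge\log2$, we have $25s/\gamma^2\le L\le80s^2\Lambda/\gamma^2$.
Also $N\ge1000(\kappa/\alpha)s^2\Lambda/\gamma^3$, so
$B=N/L\ge5\kappa/(\alpha\gamma)$ and part (i) applies. Finally,
\[
N\gamma^3/200\ \ge\ 5s\Lambda\ \ge\ (s+4)\log(d/\delta)\ \ge\
\log(6d^{s+1}/\delta),
\]
so the error probability is at most $\delta$. \qed

\end{document}
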